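# Keyed Self-Verification Provably Prevents Model Collapse without Real Data or a Reference Model

Claude

*Autonomous unpublished manuscript*

## Abstract

General guarantees against model collapse keep something from the past, such as real data, earlier synthetic data or a frozen verifier, or else let the sample size grow. We show that none of these is necessary. It suffices to reuse one random key, drawn independently of the data and the model. At each generation, the current model selects the first dataset in a keyed list whose likelihood clears its threshold. For every fixed model, this dataset is an exact i.i.d. sample. Yet for maximum likelihood over any class, and in any metric, the expected distance travelled over infinitely many generations is at most twice the worst-case risk of one generation. The guarantee extends, with a logarithmic loss, to learners that change between generations. In contrast, there are one-parameter classes on which every filter of fresh samples collapses, even one that knows the ground truth. Our exact rule can take exponential time, so we also give a polynomial-time rule for Transformer-based language models. With a polynomial sample size, it keeps every generation close to the initial model in total variation, under any training that does not lower the training likelihood.

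## 1 Introduction

Generative models are increasingly trained on the output of their predecessors. Each round of sampling and refitting adds a statistical error, which the next round treats as truth. Over many rounds the model can lose its tails and drift far from the original distribution. This is known as *model collapse* [Shumailov et al., 2024, Alemohammad et al., 2024].

The hardest case is the fully synthetic loop with a fixed sample size, where only the latest model survives each round. Fu et al. [2025] asked whether *self-verification* can stabilize this loop. They score candidate responses by their likelihood and train on those with the highest scores.

Their analysis leaves the central question open. The verifier is a frozen copy of the original model, so the original is never discarded. The guarantee concerns only the most likely answer, while collapse also destroys the rest of the distribution. The bound also rests on conditions on the whole trajectory. We therefore ask: *can a model, using only its own confidence scores, pass on its entire distribution through infinitely many generations?*

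We show that it can, with the following contributions:

1. **A Barrier for Filtering Fresh Samples:** On a one-parameter class, maximum likelihood collapses under every filter applied to a fresh pool of bounded size. This includes frozen and ground-truth verifiers (Theorem 1).

2. **Infinitely Many Generations at the Cost of Two:** We give one verification rule for all model classes. It uses only the current model and a data-independent key. Under maximum likelihood, the expected total drift is at most twice the one-generation risk (Theorem 2). Randomized and changing learners lose a logarithmic factor (Theorem 3).

3. **Polynomial-Time Guarantees for Transformer-Based LLMs:** A second rule runs in polynomial time and preserves the distribution of complete responses for all generations. The learner may be adversarial and may know the key (Theorem 4).

## 2 Related Work

Recursive training can be stabilized by mixing in real data [Bertrand et al., 2024], even at a vanishing rate in Gaussian models [Turgeman and Tirer, 2026]. Accumulating all past data also works under regularity conditions [Gerstgrasser et al., 2024, Dey and Donoho, 2024, Barzilai and Shamir, 2025]. In the fully synthetic loop, Xu et al. [2025] obtain stability from superlinearly growing sample sizes. With a fixed sample size and fresh sampling, even categorical models collapse [Seddik et al., 2024].

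Verification was studied by Feng et al. [2025]. Yi et al. [2025] show that, in the long run, an external verifier pulls the model toward the verifier's own knowledge. Song et al. [2026] find that filters run by the current model can degenerate, and suggest that stability requires an external signal. The closest work is Fu et al. [2025], which we discuss in Remarks 1 and 4. Liu and Han [2026] observe that sharing a seed across a batch and replaying it across generations *accelerates* collapse. We show that a different way of reusing randomness prevents it.

Our first sampler is classical. It is correlated sampling [Broder, 1997, Kleinberg and Tardos, 2002, Holenstein, 2009] in its Poisson form [Angel and Spinka, 2019], applied to whole datasets. Shared randomness also limits switching in online learning [Kalai and Vempala, 2005] and underlies replicable learning [Impagliazzo et al., 2022, Bun et al., 2023]. The usual guarantee is that nearby distributions give the same output. That does not help here, since successive models can induce nearly singular laws on datasets. We instead relate the training loop to reservoir sampling [Vitter, 1985]. Our second rule uses Gumbel-max sampling [Maddison et al., 2014] and random thresholds, as in replicable rounding. The term *distortion-free* comes from watermarking [Kuditipudi et al., 2024].

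## 3 Preliminary

**Recursive Training Loops.** A model $G$ is a probability density with respect to a $\sigma$-finite measure $\nu$ on a standard Borel space $\mathcal Z$. For a conditional model with prompt distribution $\mu$, take $z=(x,y)$, $\nu=\mu\otimes\text{counting}$ and $G(z)=G(y\mid x)$. For a dataset $S=(z_1,\dots,z_n)$, write $G(S)=\prod_j G(z_j)$. All maps are assumed measurable.

Fix a class $\mathcal H$ and an initial model $G_0\in\mathcal H$. A random *key* $\omega$ is drawn once, independently of $G_0$. For $t\ge1$, the model $G_t\in\mathcal H$ is trained on
$$S_t=\mathsf{Sel}(G_{t-1},\omega).$$
The rule $\mathsf{Sel}$ sees no earlier model or dataset. In the conditional setting, the key may contain unlabeled prompts from $\mu$. The rule is *distortion-free* if $\mathsf{Sel}(G,\omega)\sim G^{\otimes n}$ for every fixed $G$.

**Keyed Self-Verification.** The key is a Poisson process of *candidates* $(S,u,\tau)\in\mathcal Z^n\times(0,\infty)^2$ with intensity $\nu^{\otimes n}\otimes du\otimes d\tau$. Here $u$ is a confidence threshold and $\tau$ is an arrival time. A model *verifies* a candidate if $G(S)\ge u$. We define
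$$\mathsf{Sel}(G,\omega)=\text{the dataset of the earliest candidate that }G\text{ verifies}.\tag{1}$$
For finite $\mathcal Z$ with counting measure, this amounts to scanning a fixed list of independent uniform pairs $(S,u)\in\mathcal Z^n\times[0,1]$.

Let $\lambda=\nu^{\otimes n}\otimes du$. The verified region $R(G)=\{(S,u):u\le G(S)\}$ has $\lambda$-measure one. The earliest point in it is uniform on it, so its dataset has density $G(S)$. Thus rule (1) is distortion-free. It has no tuning parameter and does not depend on $\mathcal H$ or on the learner.

## 4 Main Results: Preventing Model Collapse without Memory

We first show that filtering fresh samples cannot work in general. We then analyze rule (1), for a fixed learner and for changing learners.

### 4.1 Assumptions and Definitions

**Assumption 1** (Monotone Training). For every $t\ge1$, $G_t(S_t)\ge G_{t-1}(S_t)$.

In words, each model fits its training set at least as well as its predecessor does. This holds for maximum likelihood over $\mathcal H$, with any tie-breaking. It also holds for fine-tuning that starts from $G_{t-1}$ and returns the checkpoint with the lowest training loss.

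**Definition 1** (One-Generation Risk and Defect). A *fixed learner* is a map $S\mapsto\widehat G_S\in\mathcal H$, such as training from scratch with a fixed training seed. For a pseudometric $\rho$ on $\mathcal H$, let
$$r_p=\sup_{G\in\mathcal H}\mathbb E_{S\sim G^{\otimes n}}\,\rho(\widehat G_S,G)^p,\qquad \beta=\sup_{G\in\mathcal H}\mathbb E_{S\sim G^{\otimes n}}\Big(1-\frac{\widehat G_S(S)}{G(S)}\Big)_+ .$$

Both quantities concern one round of training on ordinary i.i.d. data. Maximum likelihood has defect $\beta=0$. In general, $\beta$ is at most the worst-case probability that the learner fits the sample worse than the model that generated it.

**Definition 2** (Class Complexity). Let $\mathcal N$ be the least number of functions $b\ge0$ with $\int b\,d\nu\le1+1/n$ such that each $G\in\mathcal H$ lies below one of them. In particular, $\mathcal N\le|\mathcal H|$. The Hellinger distance is given by $h(f,g)^2=\frac12\int(\sqrt f-\sqrt g)^2d\nu$.

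### 4.2 Model Collapse under Every Filter of Fresh Samples

**Theorem 1** (Failure of Filtering). *Let prompts be uniform on $[0,1]$, with correct answer always $1$. The model with parameter $\theta\in[0,1]$ answers $\mathbb 1\{x\le\theta\}$, and $\theta_0=1$. At each generation, draw $Q$ fresh prompts and any number of responses from the current model. Keep any subset, chosen by any procedure, and let $\theta_t$ be the smallest maximum likelihood estimate. Then the test error satisfies*
$$\mathbb E\,\mathrm{Err}(G_T)\ge1-\Big(\frac{Q}{Q+1}\Big)^T.$$
*For the family $\mathrm{Unif}(0,\theta]$, where the estimate is unique, the same bound holds for $\mathbb E\,D_{\rm TV}(G_T,G_0)$ when any nonempty subset of $Q$ fresh samples is kept.*

**Remark 1. A Frozen Verifier Is Not Enough.** The first example applies to the mechanism of Fu et al. [2025], with $Q=n$ and any number of candidates. In their notation, it has $C_0=C_\gamma=1$ and $\epsilon(\gamma)=0$. The expected prompt-averaged total variation between successive models is at most $1/(n+1)$. Yet the error tends to one. So a small prompt-averaged shift, which is what likelihood bounds provide, does not yield the conclusion of their Theorem 3. Their proof bounds the mass that $G_t$ gives to the verified set of $G_0$ from below by $C_0$. That step fails once the top answer of $G_t$ leaves this set.

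**Remark 2. Ordinary Seed Reuse Is Not Enough.** In the Gaussian location model, replaying the noise in $z_j=\theta+w_j$ gives $\theta_t=\theta_0+t\bar w$. The drift is then linear in $t$, compared with $\sqrt t$ for fresh noise. The choice of coupling is essential.

### 4.3 Preventing Collapse through Keyed Self-Verification

Our main result bounds the length of the whole trajectory,
$$L=\sum_{t\ge1}\rho(G_t,G_{t-1})\ \ge\ \sup_{t}\rho(G_t,G_0).$$

**Theorem 2** (Infinitely Many Generations at the Cost of Two). *Run rule (1) with a fixed learner, for any class $\mathcal H$, pseudometric $\rho$ and sample size $n$. If $\beta=0$, as for maximum likelihood, then $(G_t)$ is almost surely eventually constant, and*
$$\mathbb E\,L\le2r_1,\qquad \mathbb E\,L^2\le6r_2 .$$
*The constant $2$ cannot be lowered for this rule. For general $\beta$, there is an event $\mathcal E$ with $\mathbb P(\mathcal E)\ge1-2\beta$ such that both bounds hold for $L\mathbb 1_{\mathcal E}$.*

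**Corollary 1** (Real-Data Rates for All Generations). *Run rule (1) with a fixed maximum likelihood learner.*

*(i) If $G_0$ was fitted by this learner to $n$ real samples from $G_*\in\mathcal H$, then $\mathbb E\sup_t\rho(G_t,G_*)\le3r_1$.*

*(ii) For every $G_0\in\mathcal H$, $\ \mathbb E\sup_t h(G_t,G_0)^2\le24(2+\log\mathcal N)/n$.*

**Remark 3. Optimality and Examples.** Every distortion-free rule has worst-case drift $r_1$ in its first generation alone. Rule (1) is therefore within a factor of two of the best such rule, for every class and metric at once. In particular, taking the metric $\min\{\rho,1\}$, the drift over all generations vanishes uniformly as $n\to\infty$ if and only if maximum likelihood is uniformly consistent.

| Class | Loss | Fresh samples | Rule (1), $\mathbb E\sup_t$ of the loss |
|---|---|---|---|
| $N(\theta,I_p)$ | squared distance to $\theta_0$ | mean $tp/n$ | $\le 6p/n$ |
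| $\mathrm{Unif}(0,\theta]$ | $\lvert\log(\theta_t/\theta_0)\rvert$ | mean $t/n$ | $\le 2/n$ |
| All laws on $V$ symbols | total variation | ends at a point mass | $\le\sqrt{V/n}$ |
| Thresholds of Theorem 1 | test error | tends to $1$ | $\le 2/(n+1)$ |

**Remark 4. Comparison with Previous Works.**

1. **Current Model vs. Frozen Verifier:** Fu et al. [2025] consult $G_0$ at every generation. Here $G_0$ can be deleted after the first round.
2. **Full Distribution vs. Top Answer:** Our bounds hold in any metric, so they control diversity as well as accuracy.
3. **Fixed vs. Growing Data:** The sample size is constant, unlike in Xu et al. [2025], and no data accumulate. The $\pi^2/6$ law of Dey and Donoho [2024] is an asymptotic statement about regular parametric models with all data retained. Theorem 2 holds at every $n$ with no regularity assumption.

**Remark 5. Proof Sketch of Theorem 2.**

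**Step 1: Training Preserves Verification.** Training does not lower the likelihood of the selected dataset, so the successor still verifies that candidate. The selection can only move to an earlier candidate.

**Step 2: The Loop Is a Reservoir Sampler.** The selection is therefore the earliest candidate in the union of all regions verified so far. Let $A$ be the measure of this union. If the next model adds measure $a$, the dataset changes with probability $a/(A+a)$, and the new candidate is uniform on the added part.

**Step 3: A Potential for Future Drift.** The inequality $\frac1{A+a}+\frac a{(A+a)^2}\le\frac1A$ shows that $r_1/A$ bounds the expected future drift. After the first generation, $A=1$.

**Key Insight: The Successor Recognizes Its Training Set.** The loop soon reaches a model that recovers its own training set from the key. This has the effect of archiving a sample from an early model, although no sample is stored and the key carries no information about $G_0$.

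### 4.4 Preventing Collapse under Changing Learners

The training seed, optimizer or architecture may change between generations, and then the models need not reach a fixed point. Call the training *key-blind* if $G_t$ is a function of $G_0,S_1,\dots,S_t$ and of randomness independent of $\omega$. It may otherwise be adaptive and adversarial.

**Theorem 3** (Error Bound with Changing Learners). *Run rule (1) with key-blind training that satisfies Assumption 1. With probability at least $1-\delta$, simultaneously for all $t\ge1$,*
$$h(G_t,G_0)\le\log_2\!\Big(\frac{4\min\{t,e\mathcal N\}}{\delta}\Big)\sqrt{\frac{8\log(2e\mathcal N/\delta)}{n}} .$$

**Remark 6. Logarithmic Growth, Then Saturation.** The bound grows like $\log t$ and never exceeds $O\big(\sqrt{\log^3(e\mathcal N/\delta)/n}\big)$. The reason is that the number of dataset changes is logarithmic in $A$. In turn, $A$ is at most the Shtarkov integral $\int\sup_{G\in\mathcal H}G(S)\,d\nu^{\otimes n}$ [Shtarkov, 1987].

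## 5 Application to Transformer-based LLMs

Theorems 2 and 3 apply to LLMs, but rule (1) may inspect exponentially many candidates. We now give an efficient rule based on a different mechanism.

A model receives a prompt $x\sim\mu$ and emits $\ell$ tokens from $\{1,\dots,V\}$. Its next-token probabilities $G(v\mid c)$ are positive, where the context $c$ consists of the prompt and the tokens so far. Let $D_{\rm TV}(G,G')$ be the total variation between the laws of the complete response, averaged over $x$. A training set consists of $n$ context–token pairs $(c_s,y_s)$, with likelihood $G(S)=\prod_sG(y_s\mid c_s)$.

**Assumption 2** (Bounded Capacity). There is a set $\mathcal C$ of at most $e^D$ models such that each $G\in\mathcal H$ has some $\tilde G\in\mathcal C$ with $|\log G(v\mid c)-\log\tilde G(v\mid c)|\le1/n$ for all $v$ and $c$.

Suppose the parameters lie in a ball of radius $B$ in $\mathbb R^p$, and the log-probabilities are $J$-Lipschitz in them. The volume bound then gives $D=p\log(1+2BJn)$. This covers the bounded-weight softmax Transformers of Fu et al. [2025]. Their layers are Lipschitz on bounded sets, so $\log J$ grows at most linearly with depth.

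**Parameters and Key.** Given $\varepsilon,\delta\in(0,1)$, set
$$\Lambda=D+\log\frac{40n}{\delta},\quad m=\Big\lceil\frac{2\Lambda}{\varepsilon}\Big\rceil,\quad M=m\ell,\quad\Delta=\frac{\delta}{8MV},\quad k=\Big\lceil\frac{300\sqrt{n\Lambda}}{\Delta^2}\Big\rceil .$$
Divide the $n$ slots of the dataset into $M$ *groups* of size $k$, indexed by $(i,j)\in[m]\times[\ell]$, and $n-Mk$ *free* slots. The free slots have arbitrary contexts, fixed in advance. The key consists of the following independent variables:

- prompts $x_1,\dots,x_m\sim\mu$;
- a level $w_{ij}\sim\mathrm{Unif}[0,1]$ for each group;
- a standard Gumbel variable $g_s(v)$ for each slot $s$ and token $v$.

**Self-Verification via Consensus.** Let $\widehat F$ be the empirical distribution function of the $k$ tokens in group $(i,j)$. The group has *consensus* $v$ if
$$\widehat F(v-1)\le\max\{w_{ij}-\Delta,0\}\quad\text{and}\quad\widehat F(v)\ge\min\{w_{ij}+\Delta,1\}.\tag{2}$$
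That is, after sorting, the tokens in a narrow window around rank $kw_{ij}$ all equal $v$. At most one $v$ satisfies (2), and a constant group always has a consensus.

Given the current model $G$, the *score* of token $v$ in slot $s$ is $\log G(v\mid c_s)+g_s(v)$. The rule is:

1. In each free slot, output the token with the highest score.
2. For each $i$, and for $j=1,\dots,\ell$ in order, give group $(i,j)$ the context $(x_i,v_{i1},\dots,v_{i,j-1})$. Output the $k$ tokens with the highest total score subject to having a consensus. Call this consensus $v_{ij}$.

For a given $v$, condition (2) only caps the numbers of tokens below and above $v$. Dynamic programming over these two counts solves Step 2. The rule uses at most $n$ next-token evaluations and $O(nV+MVk^3)$ arithmetic operations.

**Theorem 4** (Polynomial-Time Self-Verification for LLMs). *Suppose Assumption 2 holds and $Mk\le n$. For a universal constant $C$, the latter follows from*
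$$n\ge C\,\Lambda^7\ell^6V^4\varepsilon^{-6}\delta^{-4}.$$

*(a) For every fixed model $G$, the output is within total variation $\delta$ of the following dataset. The group contexts are the prefixes of $m$ independent generations from $G$, and given the contexts, all $n$ tokens are independent draws from $G$.*

*(b) For every $G_0\in\mathcal H$, with probability at least $1-\delta$ over the key, every trajectory in $\mathcal H$ that satisfies Assumption 1 obeys*
$$\sup_{t\ge0}D_{\rm TV}(G_t,G_0)\le\varepsilon .$$

**Remark 7. Stability through a Barrier.** Selection and training both increase the same objective, the total score. Changing a consensus requires moving about $2\Delta k$ tokens, which costs more score than any model in $\mathcal H$ can gain. So the models may keep changing, but the $m$ consensus responses never do. These responses are an i.i.d. sample from $G_0$, and every descendant regenerates them. For a fixed architecture and fixed $\varepsilon,\delta$, the groups make up only an $\tilde O(n^{-1/2})$ fraction of the data.

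The bound also controls test error. If the top response of $G_0$ leads by more than $\eta$ in probability, changing it requires total variation more than $\eta/2$ at that prompt. Markov's inequality gives
$$\sup_t\mathrm{Err}(G_t)\le\mathrm{Err}(G_0)+\mathbb P_x[\text{lead}\le\eta]+2\varepsilon/\eta .$$

## 6 Conclusion

Fully synthetic training at a fixed sample size need not collapse. With one reused key, a model's own confidence is enough to keep maximum likelihood at its one-generation rate forever. For language models, stability for all generations is also attainable in polynomial time. Whether an efficient rule can attain the one-generation rate remains open.

## References

- S. Alemohammad et al. Self-consuming generative models go MAD. ICLR, 2024.
- O. Angel and Y. Spinka. Pairwise optimal coupling of multiple random variables. arXiv, 2019.
- D. Barzilai and O. Shamir. When models don't collapse: On the consistency of iterative MLE. arXiv:2505.19046, 2025.
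- Q. Bertrand et al. On the stability of iterative retraining of generative models on their own data. ICLR, 2024.
- A. Broder. On the resemblance and containment of documents. Compression and Complexity of Sequences, 1997.
- M. Bun et al. Stability is stable: Connections between replicability, privacy, and adaptive generalization. STOC, 2023.
- A. Dey and D. Donoho. Universality of the $\pi^2/6$ pathway in avoiding model collapse. arXiv, 2024.
- Y. Feng et al. Beyond model collapse: Scaling up with synthesized data requires verification. ICLR, 2025.
- S. Fu, Y. Wang, Y. Chen, L. Shen and D. Tao. Self-verification provably prevents model collapse in recursive synthetic training. NeurIPS, 2025.
- M. Gerstgrasser et al. Is model collapse inevitable? Breaking the curse of recursion by accumulating real and synthetic data. COLM, 2024.
- T. Holenstein. Parallel repetition: Simplification and the no-signaling case. Theory of Computing, 2009.
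- R. Impagliazzo, R. Lei, T. Pitassi and J. Sorrell. Reproducibility in learning. STOC, 2022.
- A. Kalai and S. Vempala. Efficient algorithms for online decision problems. JCSS, 2005.
- J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships. JACM, 2002.
- R. Kuditipudi et al. Robust distortion-free watermarks for language models. TMLR, 2024.
- Y. Liu and Z. Han. Break step: Recursive training resonates with replayed sampling noise. arXiv:2609.11149, 2026.
- C. Maddison, D. Tarlow and T. Minka. A* sampling. NeurIPS, 2014.
- P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Annals of Probability, 1990.
- M. Seddik et al. How bad is training on synthetic data? A statistical analysis of language model collapse. arXiv:2404.05090, 2024.
- Y. Shtarkov. Universal sequential coding of single messages. Problems of Information Transmission, 1987.
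- I. Shumailov et al. AI models collapse when trained on recursively generated data. Nature, 2024.
- X. Song, Z. Cai and L. Zhao. When AI reviews its own code: Recursive self-training collapse in code LLMs. arXiv:2606.28438, 2026.
- R. Turgeman and T. Tirer. Model collapse is avoidable even as real data vanishes. arXiv:2611.00259, 2026.
- J. Vitter. Random sampling with a reservoir. ACM TOMS, 1985.
- S. Xu, H. He and G. Cheng. A probabilistic perspective on model collapse. arXiv:2505.13947, 2025.
- B. Yi, Q. Liu, Y. Cheng and H. Xu. Escaping model collapse via synthetic data verification. arXiv:2510.16657, 2025.

# Appendix

## A Overview

Appendix B states the limitations. Appendix C proves Theorem 2, and Appendix D proves Theorem 1. Appendix E proves Theorem 3 and Corollary 1. Appendix F proves Theorem 4.

## B Limitations

Our results preserve the initial model; they do not improve it. They require likelihood evaluations and control over data generation, including the prompts. Theorem 1 shows that some such control is needed. Distortion-freeness refers to a model fixed independently of the key, and later datasets are deliberately correlated with earlier ones. Theorems 3 and 4 use Assumption 1 exactly, and only Theorem 2 allows it to fail. The sample size in Theorem 4 is polynomial but far from practical.

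## C Proof of Theorem 2: Infinitely Many Generations at the Cost of Two

### The Auxiliary Loop

We first analyze a loop that remembers all verified regions. Let $U_0=\emptyset$, and for $t\ge1$ put
$$U_t=U_{t-1}\cup R(G_{t-1}),\qquad A_t=\lambda(U_t).$$
Thus $A_0=0$, $A_1=1$ and $A_t\le t$. Let $\xi_t=(S_t,u_t)$ be the location of the earliest candidate in $U_t$, and let $\tau_t$ be its arrival time. Train $G_t$ on $S_t$ by a key-blind procedure.

Let $\mathcal F_t$ be generated by $\xi_1,\dots,\xi_t$ and all the learner's randomness. Then $U_{t+1}$ is determined by $\mathcal F_t$. Define the switch indicators $I_1=1$ and $I_t=\mathbb 1\{\xi_t\ne\xi_{t-1}\}$.

The auxiliary loop coincides with the true loop whenever
$$\xi_t\in R(G_t)\quad\text{for all }t\ge1.\tag{3}$$
Indeed, they agree at $t=1$. The point $\xi_{t+1}$ either equals $\xi_t$ or lies in $U_{t+1}\setminus U_t$. Under (3), it belongs to $R(G_t)$ in both cases. Since it is earliest in $U_{t+1}\supseteq R(G_t)$, it is also earliest in $R(G_t)$.

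**Lemma 1** (Reservoir Law). *For $t\ge0$ and measurable $B\subseteq U_{t+1}\setminus U_t$,*
$$\mathbb P(\xi_{t+1}\in B\mid\mathcal F_t)=\lambda(B)/A_{t+1}.$$
*With the remaining probability $A_t/A_{t+1}$, we have $\xi_{t+1}=\xi_t$.*

*Proof.* We prove the following by induction. Given $\mathcal F_t$, the time $\tau_t$ is exponential with rate $A_t$, and the candidates located outside $U_t$ form a Poisson process with the original intensity, independent of $\tau_t$. This holds at $t=0$ with $\tau_0=\infty$.

Condition on $\mathcal F_t$. The set $W=U_{t+1}\setminus U_t$ is now fixed; let $a=\lambda(W)$. If $a=0$, nothing changes. Otherwise, the first candidate in $W$ has an exponential time $\tau'$ of rate $a$ and a location $\xi'$ uniform on $W$. The variables $\tau_t,\tau',\xi'$ and the process outside $U_{t+1}$ are independent.

We have $\tau_{t+1}=\min\{\tau_t,\tau'\}$, and $\xi_{t+1}=\xi'$ exactly when $\tau'<\tau_t$. This event has probability $a/A_{t+1}$, which gives the stated law. The minimum of two independent exponentials is exponential with the summed rate, and is independent of which one attains it. So conditioning further on $\xi_{t+1}$ gives the induction claim at $t+1$. ∎

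### A Potential for Future Costs

**Lemma 2.** *Consider the auxiliary loop with a fixed learner. Let $f\ge0$ satisfy $\int_{R(G)}f(G,\xi)\,d\lambda(\xi)\le r<\infty$ for all $G\in\mathcal H$, and put $f_t=I_t\,f(G_{t-1},\xi_t)$. Then*
$$\mathbb E\Big[\sum_{t>s}f_t\ \Big|\ \mathcal F_s\Big]\le r\quad(s\ge1),\qquad\mathbb E\sum_{t\ge1}f_t\le2r .$$

*Proof.* We claim that for $t\ge1$,
$$\mathbb E\Big[f_{t+1}+\frac{rI_{t+1}}{A_{t+1}}\ \Big|\ \mathcal F_t\Big]\le\frac{rI_t}{A_t}.\tag{4}$$
If $I_t=0$, then $S_t=S_{t-1}$ and hence $G_t=G_{t-1}$. So $U_{t+1}=U_t$ and $I_{t+1}=0$, and both sides vanish.

If $I_t=1$, write $A=A_t$ and $a=A_{t+1}-A_t$. Since $U_{t+1}\setminus U_t\subseteq R(G_t)$, Lemma 1 bounds the left side by
$$\frac r{A+a}+\frac{ra}{(A+a)^2}=\frac{r(A+2a)}{(A+a)^2}\le\frac rA .$$

Summing (4) over $t\ge s$ bounds the first expectation by $rI_s/A_s\le r$. Finally, $\mathbb Ef_1\le r$, because $\xi_1$ is uniform on $R(G_0)$. ∎

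### Final Bounds

For $\xi=(S,u)$ uniform on $R(G)$, we have $S\sim G^{\otimes n}$, and $u$ is uniform on $(0,G(S)]$ given $S$. We apply Lemma 2 to several costs.

**Agreement with the True Loop.** Take $f=\mathbb 1\{u>\widehat G_S(S)\}$, for which $r=\beta$. The event $\mathcal E=\{\sum_tf_t=0\}$ has probability at least $1-2\beta$. On $\mathcal E$, we have $\xi_t\in R(G_t)$ at every switch. At all other times, neither $\xi_t$ nor $G_t$ changes. So (3) holds on $\mathcal E$, and it suffices to bound the auxiliary loop.

**Number of Switches.** Taking $f=1$ gives $\mathbb E\sum_tI_t\le2$. The auxiliary loop is therefore almost surely eventually constant.

**Total Drift.** Let $d_t=\rho(G_t,G_{t-1})$, which vanishes unless $I_t=1$. Taking $f=\rho(\widehat G_S,G)^p$ gives $\mathbb E\sum_td_t^p\le2r_p$. The case $p=1$ is the first bound. For the second,
$$\mathbb E\Big(\sum_td_t\Big)^2=\mathbb E\sum_td_t^2+2\sum_s\mathbb E\Big[d_s\,\mathbb E\Big[\sum_{t>s}d_t\,\Big|\,\mathcal F_s\Big]\Big]\le2r_2+4r_1^2\le6r_2 .$$

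**Sharpness.** Let $n=1$ and $\mathcal Z=\{0,\dots,N\}$. The class has three models: $P$, uniform on $\{1,\dots,N\}$; $P'$, uniform on $\{0,\dots,N-1\}$; and $P''$, the point mass at $0$. Define $\rho$ by placing them at $0$, $1$ and $N+1$ on the real line. The learner returns $P$ on sample $N$, $P''$ on sample $0$, and $P'$ otherwise. It maximizes likelihood, and $r_1=1$.

Starting from $G_0=P$, we get $G_1=P'$ with probability $1-1/N$. This model adds a region of measure $1/N$, so by Lemma 1 it is followed by $P''$ with probability $1/(N+1)$. Hence
$$\mathbb E\sup_t\rho(G_t,G_0)\ge\Big(1-\frac1N\Big)\Big(1+\frac N{N+1}\Big)\longrightarrow2 .\qquad∎$$

## D Proof of Theorem 1: Failure of Filtering

The estimate $\theta_t$ is the largest retained prompt with answer $1$, or zero if there is none. Whatever the filter does, $\theta_t$ is at most the largest fresh prompt in $[0,\theta_{t-1}]$. Given that $q\le Q$ prompts fall in this interval, their maximum has mean $\theta_{t-1}q/(q+1)$. Therefore
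$$\mathbb E\,\theta_t\le\frac Q{Q+1}\,\mathbb E\,\theta_{t-1}.$$
Since $\mathrm{Err}(G_T)=1-\theta_T$, the first claim follows.

For $\mathrm{Unif}(0,\theta]$, the estimate is the largest retained sample. The same recursion holds, and $D_{\rm TV}(G_T,G_0)=1-\theta_T$. ∎

## E Proof of Theorem 3: Error Bound with Changing Learners

We first show that models which verify a common candidate are usually close. This is the standard Hellinger affinity argument.

**Lemma 3.** *For each $\epsilon>0$ there is a set $B_\epsilon$ with $\lambda(B_\epsilon)\le e\mathcal N^2e^{-n\epsilon^2}$ and the following property. If $G,G'\in\mathcal H$ and $R(G)\cap R(G')$ contains a point outside $B_\epsilon$, then $h(G,G')\le\epsilon+\sqrt{2/n}$.*

*Proof.* Take the $\mathcal N$ functions of Definition 2. Let $B_\epsilon$ be the union of the sets $\{(S,u):u\le\min(b(S),b'(S))\}$ over pairs with $h(b,b')>\epsilon$. Each such set has measure at most
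$$\Big(\int\sqrt{bb'}\,d\nu\Big)^n\le\big(1+1/n-\epsilon^2\big)^n\le e^{1-n\epsilon^2}.$$
If $G\le b$ and $G'\le b'$ verify a point outside $B_\epsilon$, then $h(b,b')\le\epsilon$. Moreover, $h(G,b)^2\le\frac12\int(b-G)\,d\nu\le\frac1{2n}$, and likewise for $G'$. The triangle inequality finishes the proof. ∎

**Reduction to the Auxiliary Loop.** We have $\xi_1\in R(G_0)$. If $\xi_t\in R(G_{t-1})$, then Assumption 1 gives $\xi_t\in R(G_t)$. The argument after (3) then shows that $\xi_{t+1}$ lies in $R(G_t)$ and is the true selection. By induction, the two loops coincide.

**Counting Switches.** Let $K_t=\sum_{s\le t}I_s$ and $\pi=1-A_t/A_{t+1}$. By Lemma 1,
$$\mathbb E\Big[\frac{2^{K_{t+1}}}{A_{t+1}}\ \Big|\ \mathcal F_t\Big]=\frac{2^{K_t}}{A_t}(1+\pi)(1-\pi)\le\frac{2^{K_t}}{A_t}.$$
This nonnegative supermartingale equals $2$ at $t=1$. By Ville's maximal inequality, with probability at least $1-\delta/2$,
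$$K_t\le\log_2(4A_t/\delta)\quad\text{for all }t .$$
Also $A_t\le t$ and $A_t\le\sum_b(\int b\,d\nu)^n\le e\mathcal N$.

**Bounding the Drift between Switches.** Put $\epsilon^2=2\log(2e\mathcal N/\delta)/n$, so that $\sqrt{2/n}\le\epsilon$. The sets $U_t\setminus U_{t-1}$ are disjoint and $A_t\ge1$. Hence Lemma 1 gives
$$\mathbb P(\exists t:\xi_t\in B_\epsilon)\le\mathbb E\sum_t\lambda\big(B_\epsilon\cap(U_t\setminus U_{t-1})\big)\le\lambda(B_\epsilon)\le\delta/2 .$$

Suppose no $\xi_t$ lies in $B_\epsilon$. Let $1=t_1<\dots<t_K\le t$ be the switch times up to $t$, where $K=K_t$, and put $t_{K+1}=t+1$. The point $\xi_{t_i}$ is verified by both $G_{t_i-1}$ and $G_{t_{i+1}-1}$. By Lemma 3, these models are within $2\epsilon$ of each other. Summing over $i$ gives $h(G_t,G_0)\le2\epsilon K_t$, which proves the theorem. ∎

**Proof of Corollary 1.** Part (i) follows from Theorem 2, applied conditionally on $G_0$, and the triangle inequality.

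For (ii), let $(S,u)$ be uniform on $R(G)$. Both $G$ and $\widehat G_S$ verify it. By Lemma 3, the variable $X=(h(\widehat G_S,G)-\sqrt{2/n})_+$ satisfies $\mathbb P(X>\epsilon)\le e\mathcal N^2e^{-n\epsilon^2}$. Integrating gives $n\,\mathbb EX^2\le2+2\log\mathcal N$. Since $h^2\le2X^2+4/n$, we get $r_2\le(8+4\log\mathcal N)/n$. Now apply Theorem 2. ∎

## F Proof of Theorem 4: Polynomial-Time Self-Verification for LLMs

The stated sample size implies $Mk\le n$, because $M\le3\ell\Lambda/\varepsilon$ and $k\le301\sqrt{n\Lambda}/\Delta^2$. From $k\le n$ we get $\Lambda\le n/300^2$, and hence $k\Delta^2\ge300\Lambda$.

### Reference Responses and Deficits

Write $F_G(v\mid c)=\sum_{v'\le v}G(v'\mid c)$. The $w$-*quantile* of $G$ at $c$ is the least $v$ with $F_G(v\mid c)\ge w$. The $i$-th *quantile response* of $G$ starts from $x_i$ and appends the $w_{ij}$-quantile at each step $j$. For fixed $G$, these are $m$ independent generations from $G$.

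Let $v^*_{ij}$ and $c^*_{ij}$ be the tokens and contexts of the quantile responses of $G_0$. The *reference contexts* are $c^*_{ij}$ for group $(i,j)$, and the fixed contexts for the free slots. They are independent of the Gumbel variables. For a dataset $S$ with these contexts, define
$$\Phi(G,S)=\sum_{s=1}^n\big[\log G(y_s\mid c_s)+g_s(y_s)\big],\qquad\Psi(G)=\sum_{s=1}^n\max_v\big[\log G(v\mid c_s)+g_s(v)\big].$$
The *$G$-winner* of a slot is its highest-scoring token. The *$G$-deficit* of a token is the winner's score minus its own. Deficits are nonnegative and sum to $\Psi(G)-\Phi(G,S)$.

We use three facts about one slot under a fixed model with probabilities $p_v$. The winner has law $p$. The top score is standard Gumbel. The gap between the top two scores is at most $\kappa$ with probability at most $\kappa$.

To see these, note that the variables $e^{-g_s(v)}/p_v$ are independent exponentials with rates $p_v$. Their minimum $E$ has rate one and is attained at $v$ with probability $p_v$, independently of its value. Given $E$ and $v$, the wait until the next one is exponential with rate $1-p_v\le1$. So the gap is at most $\kappa$ with probability at most $1-\mathbb E\,e^{-(e^\kappa-1)E}=1-e^{-\kappa}\le\kappa$.

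### The Good Event

Let $\gamma_E$ be Euler's constant. For every $\tilde G\in\mathcal C\cup\{G_0\}$, we require:

- **(E1)** $|\Psi(\tilde G)-n\gamma_E|\le3\sqrt{n\Lambda}$.
- **(E2)** In each group, at most $k\Delta/4$ slots have a gap of at most $\Delta/8$ under $\tilde G$.
- **(E3)** In each group, the empirical distribution function of the $\tilde G$-winners is uniformly within $\Delta/2$ of $F_{\tilde G}(\cdot\mid c^*_{ij})$.

Condition on the reference contexts. A standard Gumbel variable satisfies
$$\log\mathbb Ee^{a(g-\gamma_E)}=\sum_{j\ge2}\zeta(j)a^j/j\le2a^2\qquad(|a|\le1/2).$$
By Chernoff's bound, (E1) fails for a given model with probability at most $2e^{-\Lambda}$. For a given model and group, Hoeffding's inequality bounds the failure probability of (E2) by $e^{-k\Delta^2/32}\le e^{-\Lambda}$.

The Dvoretzky–Kiefer–Wolfowitz inequality [Massart, 1990] states that $\mathbb P(\|\widehat F-F\|_\infty>a)\le2e^{-2ka^2}$ for $k$ i.i.d. draws. It bounds the failure probability of (E3) by $2e^{-\Lambda}$ per model and group. Altogether, (E1)–(E3) fail with probability at most
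$$2e^D(2+3M)e^{-\Lambda}\le10ne^{D-\Lambda}=\delta/4 .$$

We also require:

- **(E4)** Each $w_{ij}$ is more than $2\Delta$ away from all the values $F_{G_0}(v\mid c^*_{ij})$, $0\le v\le V$.
- **(E5)** Every $\tilde G\in\mathcal C$ with the same $m$ quantile responses as $G_0$ has $D_{\rm TV}(\tilde G,G_0)\le\varepsilon/2$.

Since $w_{ij}$ is independent of $c^*_{ij}$, (E4) fails with probability at most $4\Delta VM=\delta/2$. For (E5), the quantile responses couple the two models. Each pair therefore agrees with probability at most $1-D_{\rm TV}(\tilde G,G_0)$, independently over $i$. So (E5) fails with probability at most $e^De^{-m\varepsilon/2}\le\delta/4$.

All five events hold with probability at least $1-\delta$. The rest of the proof is deterministic on this event, which is why the learner may know the key.

### The Barrier

Put $\Gamma=6\sqrt{n\Lambda}+1$. By (E1) and Assumption 2,
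$$\Psi(G)\le\Psi(G_0)+\Gamma\qquad\text{for all }G\in\mathcal H.\tag{5}$$

**Lemma 4.** *Let $G\in\mathcal H$, and let $\tilde G\in\mathcal C$ approximate it as in Assumption 2. Suppose that tokens for group $(i,j)$, at context $c^*_{ij}$, have consensus $v$ and total $G$-deficit at most $\Gamma$. Then $v$ is the $w_{ij}$-quantile of $\tilde G$ at $c^*_{ij}$.*

*Proof.* The total $\tilde G$-deficit is at most $\Gamma+2\le9\sqrt{n\Lambda}$. A slot whose token is not the $\tilde G$-winner either has gap at most $\Delta/8$ or contributes deficit more than $\Delta/8$. By (E2) and the choice of $k$, the number of such slots is at most
$$\frac{k\Delta}4+\frac{72\sqrt{n\Lambda}}{\Delta}<\frac{k\Delta}2 .$$
Together with (E3), this gives $\|\widehat F-F_{\tilde G}(\cdot\mid c^*_{ij})\|_\infty<\Delta$. By (E4), $\Delta<w_{ij}<1-\Delta$. So (2) yields
$$F_{\tilde G}(v-1\mid c^*_{ij})<w_{ij}<F_{\tilde G}(v\mid c^*_{ij}).\qquad∎$$

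### Induction over Generations

We show that for every $t\ge1$:

> $(P_t)$: The dataset $S_t$ has the reference contexts and the consensus tokens $v^*_{ij}$, and $\Phi(G_{t-1},S_t)\ge\Psi(G_0)$.

**First Generation.** By (E3) and (E4), the $G_0$-winners in group $(i,j)$ have consensus $v^*_{ij}$. By induction on $j$, the rule uses the reference contexts and outputs exactly the winners. So $\Phi(G_0,S_1)=\Psi(G_0)$, and $(P_1)$ holds.

Given the reference contexts, the winners are independent draws from $G_0$. This step uses only (E3) and (E4) for $G_0$, whose probability bounds hold for any fixed model. This proves part (a).

**Training Step.** Assume $(P_t)$. The Gumbel terms do not depend on the model, so Assumption 1 gives
$$\Phi(G_t,S_t)\ge\Phi(G_{t-1},S_t)\ge\Psi(G_0).$$
By (5), the total $G_t$-deficit of $S_t$ is at most $\Gamma$. The same then holds for each group.

Fix $\tilde G\in\mathcal C$ approximating $G_t$. By Lemma 4, each $v^*_{ij}$ is the $w_{ij}$-quantile of $\tilde G$ at $c^*_{ij}$. Thus $\tilde G$ and $G_0$ have the same quantile responses, and (E5) gives $D_{\rm TV}(\tilde G,G_0)\le\varepsilon/2$. Assumption 2 gives $D_{\rm TV}(G_t,\tilde G)\le1-e^{-\ell/n}\le1/m\le\varepsilon/2$. Hence
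$$D_{\rm TV}(G_t,G_0)\le\varepsilon.\tag{6}$$

**Selection Step.** Run the rule with $G_t$, and suppose that group $(i,j)$ receives context $c^*_{ij}$. This is true for $j=1$. The group's tokens in $S_t$ have a consensus, so they are feasible in Step 2 of the rule. The newly selected tokens therefore have no larger $G_t$-deficit, and in particular their deficit is at most $\Gamma$.

By Lemma 4, their consensus is the $w_{ij}$-quantile of the same $\tilde G$, which is $v^*_{ij}$. So the next group also receives its reference context. By induction on $j$, $S_{t+1}$ has the reference contexts and consensus tokens.

No group's deficit has increased, and the free slots have deficit zero. Hence
$$\Phi(G_t,S_{t+1})\ge\Phi(G_t,S_t)\ge\Psi(G_0).$$
This is $(P_{t+1})$. So (6) holds for every $t$, which proves part (b). ∎
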